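# The critical dimension of the Stein effect for least squares in partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a Gaussian partially linear model, in discrete or continuous time, with known variance and a nuisance function in a known convex symmetric class. We ask when the sub-model least squares estimator of the $p$ linear coefficients can be uniformly improved under quadratic loss. The answer depends on $p$ moduli of continuity, which measure how much bias the nuisance function can cause without being detected. If the moduli have orders $\varepsilon^{r_1},\dots,\varepsilon^{r_p}$, the estimator is admissible if and only if $\sum_j r_j/(1+r_j)\le 2$. Above this threshold we construct a shrinkage estimator with smaller risk at every parameter value. At or below it, every equivariant Bayes estimator whose prior lies in a bounded subset of a smaller multiple of the class is admissible too. For arbitrary finite moduli, we give conditions for admissibility and inadmissibility that differ by a logarithmic factor. For example, in continuous time with $\int (f'')^2$ bounded, least squares is admissible for ten changes of slope and inadmissible for eleven.

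**Keywords** Admissibility · Shrinkage estimation · Sub-model estimator · Modulus of continuity · Smoothing spline · Partially linear model

## 1 Introduction

We study the partially linear regression model (PLRM)

$$y_i=\mathbf x_i'\beta+f(t_i)+\sigma\zeta_i,\qquad i=1,\dots,n, \tag{1}$$

with independent standard normal errors $\zeta_i$. We also study its continuous-time version, in which $\mathbf x(t)'\beta+f(t)$ is observed in Gaussian white noise on $[0,1]$. Both have the form

$$Y=X\beta+f+\sigma\zeta,\qquad \beta\in\mathbb R^p,\quad f\in\mathcal F. \tag{2}$$

Here $\zeta$ is standard white noise on a separable Hilbert space $\mathbb H$, the map $X:\mathbb R^p\to\mathbb H$ is linear, and $\mathcal F\subset\mathbb H$ describes the smoothness of $f$. The target is $\beta$, and the loss is $(\delta-\beta)'W(\delta-\beta)$ with $W$ positive definite.

Spline and kernel estimators for (1) go back to Engle et al. (1986), Rice (1986) and Speckman (1988). Stein-type estimators were developed by Ahmed et al. (2007) and Raheem et al. (2012), and were combined with ridge regression by Yüzbaşı et al. (2020). The limiting risks in the last paper contain no term involving $f$. Its shrinkage rule therefore inherits the requirement of three or more dimensions from Stein (1956). Its simulations also find the sub-model estimator best when the sub-model is true. This raises the question of when a sub-model estimator can be improved at every parameter value, once the risk accounts exactly for the neglected function.

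Without a nuisance parameter, Cohen (1966) described the admissible linear estimators of a normal mean, and Brown (1971) related admissibility to recurrence. Rao (1976) treated linear functions of the mean within the class of linear estimators. Berger (1976) and Brown (1979) studied coordinates of a finite-dimensional location vector. The critical dimension four occurs in loss estimation (Johnstone 1988) and in control problems (Berger et al. 1982; Montiel Olea et al. 2026).

For convex nonparametric classes, the modulus of continuity is known to determine minimax risks (Donoho and Liu 1991; Donoho 1994). Armstrong et al. (2023) study adaptation to the bias of a restricted estimator, and Liu et al. (2026) study an asymptotic form of inadmissibility for double machine learning. None of these works determines how the critical dimension depends on a smoothness class.

In this paper we show that moduli of continuity govern admissibility as well. We attach $p$ moduli to the pair $(X,\mathcal F)$. When they have orders $\varepsilon^{r_j}$, the sub-model estimator is admissible exactly when

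$$\sum_{j=1}^p\frac{r_j}{1+r_j}\le 2. \tag{3}$$

A direction that cannot be biased has $r_j=\infty$ and contributes one to the sum, so Stein's theorem is the case $\mathcal F=\{0\}$. If all the exponents equal $r\in(0,1]$, the minimax rate for $\beta$ at noise level $n^{-1/2}$ is $n^{-r/2}$, and (3) becomes

$$p\le 2+2/r.$$

Thus slower estimation postpones the Stein effect, by an amount that can be read from the rate. The results hold at every fixed noise level.

Section 2 introduces the estimators and the moduli, and Sect. 3 constructs the shrinkage estimator. The main theorems are stated in Sect. 4 and applied to spline classes in Sect. 5. Section 6 concludes, and the proofs are in the Appendix.

## 2 Full model and sub-model estimation

Throughout, $\sigma$ is known, $X$ is injective, and $\mathcal F$ is nonempty, convex and symmetric about zero. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $\mathbb H$. The notation $A\asymp B$ means that $A/B$ is bounded away from zero and infinity for all small values of the argument.

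Admissibility does not depend on $W$ (Lemma 1). After rescaling and a linear change of parameter, we may therefore take $\sigma=1$, $X'X=I_p$ and $W=I_p$. Put

$$U=X'Y,\qquad V=(I-XX')Y,\qquad b(f)=X'f,\qquad \nu(f)=(I-XX')f.$$

Then $U\sim\mathcal N_p(\mu,I_p)$ with $\mu=\beta+b(f)$. Independently of $U$, the residual $V$ is white noise on $\mathbb H_0=(\operatorname{range}X)^\perp$ shifted by $\nu(f)$. In particular, $\langle h,V\rangle\sim\mathcal N(\langle h,\nu(f)\rangle,\|h\|^2)$ for $h\in\mathbb H_0$. We index the model by $(\mu,f)\in\mathbb R^p\times\mathcal F$. All its distributions are mutually absolutely continuous.

### 2.1 The estimators

The *sub-model estimator* is least squares under $f=0$:

$$\widehat\beta^{\rm SM}=U.$$

This definition includes regression spline estimators. Suppose that $\mathcal F+\mathcal S=\mathcal F$ for a finite-dimensional space $\mathcal S$ of splines or polynomials. Projecting the columns of $X$ onto $\mathcal S^\perp$ changes neither the model nor the meaning of $\beta$. After this projection, $\widehat\beta^{\rm SM}$ is least squares under $f\in\mathcal S$.

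A full model estimator uses $V$ to correct the bias $b(f)$. A flat prior on $\beta$ and a prior $\Pi$ on $f$ give the equivariant Bayes estimator

$$\widehat\beta^{\Pi}=U-\mathrm E_\Pi\{b(f)\mid V\}.$$

We call a probability measure $\Pi$ an *interior prior* if it is concentrated on a bounded subset of $\kappa\mathcal F$ for some $\kappa\in[0,1)$. The point mass at zero is an interior prior, and it gives $\widehat\beta^{\rm SM}$.

The partial spline and Speckman estimators with a fixed smoothing parameter are linear and equivariant. That is, they have the form $ZY$ with $ZX=I_p$. The next fact explains why we single out $\widehat\beta^{\rm SM}$ among such estimators.

**Proposition 1** *If $b(\mathcal F)$ is bounded, every linear equivariant estimator other than $\widehat\beta^{\rm SM}$ is inadmissible.*

*Proof* See Appendix. □

### 2.2 The moduli of continuity

The biases compatible with a residual signal of size at most $\varepsilon$ form the convex symmetric set

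$$B(\varepsilon)=\{b(f): f\in\mathcal F,\ \|\nu(f)\|\le\varepsilon\}.$$

We assume throughout that $B(1)$ is bounded. Convexity gives

$$B(\varepsilon)\subset B(\varepsilon')\subset(\varepsilon'/\varepsilon)B(\varepsilon),\qquad 0<\varepsilon\le\varepsilon'. \tag{4}$$

Let $w_j(\varepsilon)$ be the supremum of the radii of the $j$-dimensional Euclidean balls centred at zero and contained in $B(\varepsilon)$. These Bernstein widths $w_1\ge\dots\ge w_p$ are our moduli of continuity. By (4), their orders as $\varepsilon\to0$ are unaffected by the normalization above or by rescaling $\mathcal F$.

For $0<\eta\le1$, define

$$s_j(\eta)=\max\Big\{\eta,\ \sup_{\varepsilon>0}\min\{w_j(\varepsilon),\eta/\varepsilon\}\Big\},\qquad D(\eta)=\eta^{-2}\prod_{j=1}^p s_j(\eta). \tag{5}$$

With $M=\max\{1,w_1(1)\}$, we have $M\ge s_1\ge\dots\ge s_p\ge\eta$. Also, $s_j(\eta)\to w_j(0+)$ as $\eta\to0$.

We say that $w_j$ has *exponent* $r_j\in[0,1]$ if $w_j(\varepsilon)\asymp\varepsilon^{r_j}$. We say that it has exponent $r_j=\infty$ if $w_j\equiv0$, and then read $r_j/(1+r_j)$ as one. By (4), no other power can occur. In either case,

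$$s_j(\eta)\asymp\eta^{r_j/(1+r_j)}. \tag{6}$$

## 3 A shrinkage estimation strategy

The estimator combines shrinkage at a sequence of scales with a bias correction suited to each scale. For $k\ge1$, put $\eta_k=2^{-k}$ and $\xi_k=1/(3pk)$. Take the vectors given by Lemma 3 at $\eta=\eta_k$, and multiply them by $\xi_k/C_0$, where $C_0$ is the constant of that lemma. This yields $a_{kj}\in\mathbb R^p$ and $h_{kj}\in\mathbb H_0$, $j=1,\dots,p$, such that

$$\sup_{f\in\mathcal F}|\langle h_{kj},\nu(f)\rangle-a_{kj}'b(f)|\le\xi_k,\qquad |a_{kj}|(1+\|h_{kj}\|)\le\frac{\xi_k}{\eta_k},\qquad \|h_{kj}\|\le\frac M{\eta_k}. \tag{7}$$

Thus $\langle h_{kj},V\rangle$ is a nearly unbiased estimator of $a_{kj}'b(f)$. The matrix $A_k=\sum_j a_{kj}a_{kj}'$ satisfies

$$(\det A_k)^{-1/2}=(C_0/\xi_k)^p\,\eta_k^2D(\eta_k). \tag{8}$$

For $\tau\in[k,k+1)$, let

$$\Sigma_\tau=I_p+A_1+\dots+A_{k-1}+(\tau-k)A_k,\qquad \ell(\tau)=\log\det\Sigma_\tau,\qquad \xi(\tau)=\xi_k.$$

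Let $\gamma_\tau$ be the density of $\mathcal N_p(0,\Sigma_\tau)$, so that $\gamma_1$ is the standard normal density. For a constant $c>0$, put

$$\Psi(\tau)=c\exp\int_1^\tau\xi(v)\{\ell'(v)+p\}\,dv,\qquad \Gamma_\tau=\frac{\Psi(\tau)\gamma_\tau}{1+\xi(\tau)}.$$

The shrinkage estimator is

$$\widehat\beta^{\rm S}=U+\int_1^\infty\sum_{j=1}^p g_{\tau j}\,d\tau,\qquad g_{\tau j}=a_{kj}\big\{a_{kj}'\nabla\Gamma_\tau(U)-\Gamma_\tau(U)\langle h_{kj},V\rangle\big\}, \tag{9}$$

where $k=\lfloor\tau\rfloor$.

The first term in $g_{\tau j}$ is a Stein shrinkage term. On its own, it would add to the risk a cross term that is linear in the unknown bias. The second term cancels this cross term, up to the error allowed in (7).

## 4 Admissibility analysis

The following results hold under the assumptions of Sect. 2. Admissibility is always among all estimators.

**Theorem 1** *If $\limsup_{\eta\to0}D(\eta)>0$, then $\widehat\beta^\Pi$ is admissible for every interior prior $\Pi$. In particular, $\widehat\beta^{\rm SM}$ is admissible.*

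*Proof* See Appendix. □

**Theorem 2** *Suppose that $D(\eta)=O\{(\log(1/\eta))^{-p-2}\}$ as $\eta\to0$. For all sufficiently small $c>0$, the integral in (9) converges almost surely and in mean square, and*

$$\mathrm E|\widehat\beta^{\rm S}-\beta|^2\le\mathrm E|\widehat\beta^{\rm SM}-\beta|^2-4c\,\mathrm E\gamma_1(U)$$

*for all $\beta\in\mathbb R^p$ and $f\in\mathcal F$. Hence, for every $W$, some estimator has strictly smaller risk than $\widehat\beta^{\rm SM}$ at every parameter value.*

*Proof* See Appendix. □

Neither theorem requires regular behaviour of the moduli, and the principal directions of $B(\varepsilon)$ may rotate as $\varepsilon\to0$. When the moduli have exponents, the two theorems give a complete answer.

**Theorem 3** *If the moduli have exponents $r_1,\dots,r_p$, the following are equivalent.*

(i) *$\widehat\beta^{\rm SM}$ is admissible.*

(ii) *$\widehat\beta^\Pi$ is admissible for every interior prior $\Pi$.*

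(iii) *$\sum_{j=1}^p r_j/(1+r_j)\le2$.*

*Proof* By (6), $D(\eta)\asymp\eta^{\sum_j r_j/(1+r_j)-2}$. Theorem 1 shows that (iii) implies (ii), and (ii) contains (i). If (iii) fails, Theorem 2 applies and (i) fails. □

The extreme values of the exponents have simple meanings.

(i) If $\mathcal F=\{0\}$, all exponents are infinite, and the criterion is $p\le2$.

(ii) If $\mathcal F$ is spanned by omitted regressors $X_2$ and $(X,X_2)$ has full rank, then $\operatorname{rank}(X'X_2)$ exponents equal one and the rest are infinite.

(iii) If $\mathcal F$ has an interior point, as a Sobolev ball does in (1) with distinct $t_i$, all exponents are zero. The criterion then holds for every $p$.

Exponents strictly between zero and one require an infinite-dimensional class. We turn to these next.

## 5 Application

We first express the criterion through the smoothing spline itself. Let $J$ be a closed nonnegative quadratic form, such as $J(f)=\int(f'')^2$. Let $S_\lambda$ be the smoother with penalty $\lambda J$, so that

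$$v'X'(I-S_\lambda)Xv=\inf_f\{\|Xv-f\|^2+\lambda J(f)\}.$$

Write $\Lambda_1(\lambda)\le\dots\le\Lambda_p(\lambda)$ for the eigenvalues of $X'(I-S_\lambda)X$. Their decay as $\lambda\to0$ measures the collinearity between the covariates and the smooth functions.

**Proposition 2** *Let $\mathcal F=\{f:J(f)\le L^2\}$ with $L>0$. Suppose that $\Lambda_j(\lambda)\asymp\lambda^{c_j}$ with $0<c_j\le1$ for each $j$. Then $r_j=1-c_j$, and $\widehat\beta^{\rm SM}$ is admissible if and only if*

$$\sum_{j=1}^p\frac{1-c_j}{2-c_j}\le2.$$

*Proof* See Appendix. □

Next we consider the estimation of jumps and changes of slope. Let $\mathbb H=L^2[0,1]$, let $d\ge1$ be an integer, and let $1\le q\le\infty$. The covariates are

$$x_j(t)=(t-z_j)^{m_j}\,\mathrm I(t>z_j),$$

with distinct known points $z_j\in(0,1)$ and integers $0\le m_j<d$. Let $\mathcal S$ be a finite-dimensional space of piecewise polynomials that contains the polynomials of degree below $d$ and has no knot at any $z_j$. For $L>0$, take

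$$\mathcal F=\mathcal S+\{f: f^{(d-1)}\text{ is absolutely continuous},\ \|f^{(d)}\|_{L^q}\le L\}.$$

**Proposition 3** *In this model the exponents are, up to order,*

$$r_j=\frac{d-m_j-1/q}{d+1/2-1/q}.$$

*If all $m_j=m$, the least squares estimator of $\beta$ under $f\in\mathcal S$ is admissible if and only if*

$$p\le4+\frac{2m+1}{d-m-1/q},$$

*where the right side is infinite if the denominator vanishes.*

*Proof* See Appendix. □

**Table 1** Largest dimension in which least squares is admissible

| Bounded quantity | Coefficients | $r$ | Largest $p$ |
|---|---|---|---|
| $\int (f'')^2$ | jumps | $3/4$ | 4 |
| $\sup\lvert f'\rvert$ | jumps | $2/3$ | 5 |
| $\int (f')^2$ | jumps | $1/2$ | 6 |
| $\sup\lvert f''\rvert$ | changes of slope | $2/5$ | 7 |
| $\int (f'')^2$ | changes of slope | $1/4$ | 10 |
| $\int\lvert f'\rvert$ | jumps | $0$ | no limit |

Table 1 lists some cases. Theorem 3 also covers mixed designs. For example, if $\int(f'')^2$ is bounded and there are $p_J$ jumps and $p_K$ changes of slope, the estimator is admissible exactly when $15p_J+7p_K\le70$.

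## 6 Conclusion

In a Gaussian PLRM, the dimension at which the sub-model estimator can be uniformly improved depends on the nuisance class through the moduli $w_j$. When these have exponents, the threshold is (3). In continuous time it can be arbitrarily large.

The results have several limits. The improved estimator uses knowledge of $\mathcal F$, including its radius. Its constants are not optimized, and its gain may be small. The case in which $D(\eta)$ tends to zero but violates the bound in Theorem 2 is not decided here. Finally, above the threshold we prove inadmissibility of $\widehat\beta^{\rm SM}$, and not of every $\widehat\beta^\Pi$.

## Appendix

We begin with four lemmas. The first is due to Shinozaki; see Rao (1976).

**Lemma 1** *Let $\delta_0$ have finite risk. If $\delta_0+g$ dominates $\delta_0$ under $W_1$, then $\delta_0+c'W_2^{-1}W_1g$ dominates it under $W_2$ for small $c'>0$. Strict improvement at a parameter value is preserved.*

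*Proof* Choose $c'$ with $c'W_1W_2^{-1}W_1\preceq W_1$. The risk difference under $W_2$ is

$$c'^2\,\mathrm E\,g'W_1W_2^{-1}W_1g+2c'\,\mathrm E\,g'W_1(\delta_0-\beta).$$

This is at most $c'$ times the risk difference under $W_1$. □

**Lemma 2** *Fix $\eta\in(0,1]$ and write $s_j=s_j(\eta)$. There are an orthonormal basis $e_1,\dots,e_p$ of $\mathbb R^p$ and elements $f_1,\dots,f_p\in\mathcal F$ with the following properties. The constants $C$ depend only on $p$.*

(a) *If $s_j=\eta$, then $f_j=0$. If $s_j>\eta$, then $b(f_j)=s_je_j/2$ and $\|\nu(f_j)\|\le2\eta/s_j$. In the latter case, $\|\nu(f_j)\|$ can be made arbitrarily small when $w_j(0+)>s_j/2$.*

(b) *For every $f\in\mathcal F$, with $b_j=e_j'b(f)$,*

$$\frac{|b_j|}{s_j}\le C\Big(1+\sum_{l<j}\frac{|b_l|}{s_l}+\frac{s_j\|\nu(f)\|}{\eta}\Big). \tag{10}$$

(c) *The norms $N_\eta(\mu)=\max_j s_j|e_j'\mu|$ satisfy $N_{\eta'}\le CN_\eta$ whenever $\eta'\le\eta$, for any choices of bases as in (a).*

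*Proof* (a) The indices with $s_j>\eta$ form an initial segment, and we treat them in order. By (5), there is an $\varepsilon<2\eta/s_j$ with $w_j(\varepsilon)>s_j/2$. If $w_j(0+)>s_j/2$, this $\varepsilon$ can be arbitrarily small.

The set $B(\varepsilon)$ then contains a $j$-dimensional ball of radius $s_j/2$. That ball contains a vector of length $s_j/2$ orthogonal to $e_1,\dots,e_{j-1}$, which defines $e_j$ and $f_j$. Complete the basis arbitrarily.

(b) Let $i\le j$ be the largest index such that $i=1$ or $s_{i-1}>16\sqrt p\,s_i$. Then $s_j\le s_i\le Cs_j$. Taking $\varepsilon=\eta/(2s_i)$ in (5) gives $w_i(\eta/(2s_i))\le s_i$. Hence, by (4),

$$w_i(2\eta/s_i)\le4s_i. \tag{11}$$

Let $B=B(2\eta/s_i)$. For $l<i$ we have $s_l>s_i\ge\eta$, so $s_le_l/2\in B$ by (a). Also $b(f)\in(1+s_i\|\nu(f)\|/\eta)B$. It follows that

$$b^\perp:=b(f)-\sum_{l<i}b_le_l\in TB,\qquad T=1+\frac{s_i\|\nu(f)\|}\eta+2\sum_{l<i}\frac{|b_l|}{s_l}.$$

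Thus $B$ contains the $i$ orthogonal vectors $s_le_l/2$, $l<i$, and $b^\perp/T$, together with their negatives. It therefore contains an $i$-dimensional ball whose radius is the least of their lengths divided by $\sqrt i$.

Since $s_l/(2\sqrt i)>8s_i$ for $l<i$, (11) forces $|b^\perp|\le4\sqrt i\,s_iT$. Now $|b_j|\le|b^\perp|$ gives (10).

(c) Let $v=s_l(\eta')\tilde e_l/2$, where $\tilde e_l$ belongs to the basis chosen at $\eta'$. We claim that $|e_j'v|\le Cs_j$ for every $j$.

If $s_l(\eta')=\eta'$, then $|v|\le\eta\le s_j$ and the claim holds. Otherwise $v=b(f)$ for some $f\in\mathcal F$ with $\|\nu(f)\|\le\eta/|v|$. For each $j$, either $s_j\ge|v|$, which gives the claim for that $j$, or $s_j\|\nu(f)\|/\eta\le1$. In the second case (10) bounds $|e_j'v|/s_j$ in terms of the earlier ratios. The claim follows by induction on $j$.

Hence $|v'\mu|\le CN_\eta(\mu)$ for each such $v$, which proves (c). □

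The next lemma uses the duality between moduli and linear estimators, in the spirit of Donoho (1994).

**Lemma 3** *There is a constant $C_0=C_0(p)\ge1$ such that, for each $\eta\in(0,1]$, some $a_1,\dots,a_p\in\mathbb R^p$ and $h_1,\dots,h_p\in\mathbb H_0$ satisfy*

$$\sup_{f\in\mathcal F}|\langle h_j,\nu(f)\rangle-a_j'b(f)|\le C_0,\qquad |a_j|(1+\|h_j\|)\le\frac{C_0}\eta,\qquad\|h_j\|\le\frac{C_0M}\eta,$$

*and $|\det(a_1,\dots,a_p)|=\{\eta^2D(\eta)\}^{-1}$.*

*Proof* On the linear span of $\mathcal F$, let $\|f\|_{\mathcal F}=\inf\{v>0:f\in v\mathcal F\}$. This is a seminorm. By homogeneity, (10) holds on the span with the term $1$ replaced by $\|f\|_{\mathcal F}$.

A linear functional bounded by a finite sum of seminorms is a sum of linear functionals, each bounded by one of them. This follows from the Hahn–Banach theorem, applied on the diagonal of a product space. Using also the Riesz representation theorem, we obtain

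$$\frac{b_j}{s_j}=\rho_j(f)+\sum_{l<j}c_{jl}\frac{b_l}{s_l}+\langle h_j,\nu(f)\rangle,$$

where $|\rho_j|\le C$ on $\mathcal F$, $|c_{jl}|\le C$ and $\|h_j\|\le Cs_j/\eta$.

Put $a_j=e_j/s_j-\sum_{l<j}c_{jl}e_l/s_l$. Since $s_l\ge s_j$ for $l<j$, we have $|a_j|\le C/s_j$. The three inequalities follow from $\eta\le s_j\le M$. The matrix of the $a_j$ is triangular in the basis $(e_j)$, with diagonal entries $1/s_j$, which gives the determinant. □

**Lemma 4** *Let $\bar B(\varepsilon)=\{v\in\mathbb R^p:\|Xv-f\|\le\varepsilon\text{ for some }f\in\mathcal F\}$, and suppose that this set is bounded for some $\varepsilon>0$. Then $B(1)$ is bounded, and the Bernstein widths $\bar w_j(\varepsilon)$ of $\bar B(\varepsilon)$ satisfy $w_j\le\bar w_j\le2\sqrt p\,w_j+\varepsilon$. In particular, $\bar w_j\asymp\varepsilon^r$ with $r<1$ implies $w_j\asymp\varepsilon^r$.*

*Proof* We have $\|Xv-f\|^2=|v-b(f)|^2+\|\nu(f)\|^2$. So $B(\varepsilon)\subset\bar B(\varepsilon)$, and each point of $\bar B(\varepsilon)$ is within $\varepsilon$ of $B(\varepsilon)$. Boundedness of $B(1)$ follows from (4).

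By John's theorem there is a centred, possibly degenerate, ellipsoid $\mathcal E$ with $\mathcal E\subset B(\varepsilon)\subset2\sqrt p\,\mathcal E$. Its $j$th longest semi-axis is at most $w_j(\varepsilon)$. Hence $\bar B(\varepsilon)$ lies within $2\sqrt p\,w_j(\varepsilon)+\varepsilon$ of the span of the first $j-1$ axes. Every centred $j$-dimensional ball has a radius orthogonal to that span, which proves the upper bound. □

*Proof (Theorem 1)* We use the method of Blyth (1951), with priors under which the nuisance function depends on $\mu$. The integration by parts is that of the van Trees inequality (Gill and Levit 1995). The last step follows the dominated convergence idea of Brown and Hwang (1982). Below, $C$ does not depend on $\eta$ or $\mu$.

Suppose that $\widehat\beta^\Pi+g$ has risk no larger than $\widehat\beta^\Pi$. With $\bar b(V)=\mathrm E_\Pi\{b(f)\mid V\}$, this means that

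$$\mathrm E_{\mu,f}\big[|g|^2+2g'\{U-\mu+b(f)-\bar b(V)\}\big]\le0 \tag{12}$$

for all $(\mu,f)$. Moreover, $\mathrm E_{\mu,f}|g|^2$ is at most four times the risk of $\widehat\beta^\Pi$. It is therefore bounded, uniformly in $\mu$, on any set where $b(f)$ is bounded.

Let $\mathbb E_\mu$ denote expectation when $f_0\sim\Pi$ and the data have parameter $(\mu,f_0)$. Put $G(\mu)=\mathbb E_\mu|g|^2$. It suffices to show that $G$ vanishes at some $\mu$, because then $g=0$ almost surely under every parameter.

*Step 1: the priors.* Fix an even $C^2$ function $\varphi\ge0$ such that

$$\varphi=0\text{ on }[-1,1],\qquad |\varphi'|\le1,\qquad |\varphi''|\le2,\qquad \varphi(x)\ge|x|-2.$$

Let $\theta=(1-\kappa)/(2p)$. For given $\eta$, take the objects of Lemma 2 and use coordinates $\mu_j=e_j'\mu$. Define

$$\pi(\mu)=\exp\Big\{-\sum_j\varphi(\theta s_j\mu_j)\Big\},\qquad f_\mu=-2\theta\sum_j\varphi'(\theta s_j\mu_j)f_j.$$

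Then $f_\mu\in(1-\kappa)\mathcal F$, so $f_0+f_\mu\in\mathcal F$ for $\Pi$-almost every $f_0$. Also

$$\eta^2\int\pi(\mu)\,d\mu=\frac{C}{D(\eta)}. \tag{13}$$

Write $b_\mu=b(f_\mu)$ and $\nu_\mu=\nu(f_\mu)$. We have $|b_\mu|\le C$ and $\|\nu_\mu\|\le2$. The $j$th coordinate of $b_\mu$ equals $\partial_j\log\pi$ if $s_j>\eta$, and is zero otherwise.

*Step 2: the basic inequality.* Let

$$\mathcal L_\mu=\exp\{\langle\nu_\mu,V\rangle-\|\nu_\mu\|^2/2\}.$$

The likelihood ratio of $(\mu,f_0+f_\mu)$ to $(\mu,f_0)$ is $\mathcal L_\mu e^{-\langle\nu(f_0),\nu_\mu\rangle}$. Apply (12) at $f=f_0+f_\mu$, multiply by $e^{\langle\nu(f_0),\nu_\mu\rangle}$, and integrate over $\Pi$. Under $\mathbb E_\mu$, the term $b(f_0)-\bar b(V)$ has conditional mean zero given $(U,V)$. Therefore

$$\mathbb E_\mu(\mathcal L_\mu|g|^2)\le-2\,\mathbb E_\mu\{\mathcal L_\mu\,g'(U-\mu+b_\mu)\}.$$

The left side is bounded in $\mu$, by the remark after (12).

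Integrate this inequality against $\pi$. The density of $U$ satisfies $\nabla_\mu\gamma_1(u-\mu)=(u-\mu)\gamma_1(u-\mu)$. Integrating by parts in $\mu$ for fixed data gives

$$I:=\int\pi\,\mathbb E_\mu(\mathcal L_\mu|g|^2)\,d\mu\le2\int\pi\,\mathbb E_\mu(\mathcal L_\mu\,g'Z)\,d\mu, \tag{14}$$

where $Z=\nabla\log\pi+\nabla\log\mathcal L_\mu-b_\mu$. There are no boundary terms, since for fixed data $\mathcal L_\mu$ and its gradient are bounded in $\mu$. Fubini's theorem applies by the Cauchy–Schwarz inequality and the integrability of $\pi$.

The coordinates of $Z$ are

$$Z_j=\begin{cases}-2\theta^2s_j\,\varphi''(\theta s_j\mu_j)\,\langle\nu(f_j),V-\nu_\mu\rangle,&s_j>\eta,\\[2pt]-\theta\eta\,\varphi'(\theta\eta\mu_j),&s_j=\eta.\end{cases}$$

Put $\omega_j=s_j\|\nu(f_j)\|$ in the first case and $\omega_j=\eta$ in the second, so that $\omega_j\le2\eta$. Let $\Omega_j=\{\mu:\theta s_j|\mu_j|>1\}$. Since $\nu_\mu$ and $\nu(f_0)$ are bounded, Gaussian moment bounds give

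$$\mathbb E_\mu\{(\mathcal L_\mu+\mathcal L_\mu^2)Z_j^2\}\le C\omega_j^2\,\mathrm I(\mu\in\Omega_j). \tag{15}$$

*Step 3: a uniform bound.* Choose $\eta_k\downarrow0$ with $\inf_kD(\eta_k)>0$, and let $\eta$ run through this sequence. The Cauchy–Schwarz inequality in (14), with (13) and (15), gives $I\le C/D(\eta)\le C$.

On $\{N_\eta\le1\}$ we have $\pi=1$ and $\mathcal L_\mu=1$. Hence

$$\int_{\{N_\eta\le1\}}G\,d\mu\le I\le C. \tag{16}$$

The same argument applies with $\pi(\mu-\mu_0)$ and $f_{\mu-\mu_0}$, for any $\mu_0$. So the bound $C$ in (16) holds for every translate of the box $\{N_\eta\le1\}$. Covering a larger box by translates, we get

$$\int_{\{N_\eta\le R\}}G\,d\mu\le CR^p,\qquad R\ge1. \tag{17}$$

Since $\pi\le\exp(2-\theta N_\eta)$, it follows that

$$\sup_\eta\int\pi G\,d\mu<\infty,\qquad\lim_{R\to\infty}\sup_\eta\int_{\{N_\eta>R\}}\pi G\,d\mu=0. \tag{18}$$

By Lemma 2(c), $\bigcup_{k\le K}\{N_{\eta_k}\le R\}\subset\{N_{\eta_K}\le CR\}$. So (17) and monotone convergence show that

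$$G\text{ is integrable on }\bigcup_k\{N_{\eta_k}\le R\}\text{ for each }R. \tag{19}$$

*Step 4: the bound tends to zero.* Return to (14), and now use

$$\mathbb E_\mu(\mathcal L_\mu|g||Z_j|)\le G(\mu)^{1/2}\{\mathbb E_\mu(\mathcal L_\mu^2Z_j^2)\}^{1/2}.$$

With (13), (15) and the Cauchy–Schwarz inequality in $\mu$, this gives

$$I\le C\sum_{j=1}^p\frac{\omega_j}\eta\Big(\int_{\Omega_j}\pi G\,d\mu\Big)^{1/2}. \tag{20}$$

If $w_j(0+)>0$, then $s_j\to w_j(0+)$. For small $\eta$, Lemma 2(a) lets us choose $\|\nu(f_j)\|\le\eta^2$. Then $\omega_j/\eta\to0$, and the $j$th term of (20) tends to zero by (18).

If $w_j(0+)=0$, then $s_j\to0$, and $\Omega_j\subset\{|\mu|>1/(\theta s_j)\}$ recedes to infinity. By (19), the integral of $G$ over $\Omega_j\cap\{N_\eta\le R\}$ tends to zero for each $R$. By (18), the $j$th term again tends to zero.

Thus $I\to0$. Each box $\{N_\eta\le1\}$ contains the fixed ball $\{|\mu|\le1/M\}$. By the first inequality in (16), $G=0$ almost everywhere on that ball. □

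*Proof (Theorem 2)* Throughout, $k=\lfloor\tau\rfloor$, and $C$ does not depend on $\tau$, $c$ or the parameter.

*Step 1: the size of $\Gamma_\tau$.* By (7), the largest eigenvalue of $\Sigma_{k+1}$ is at most $1+\sum_{l\le k}p\xi_l^24^l\le4^k$. So $\ell(k+1)\le2pk$, while $\ell(1)=0$. Summation by parts gives

$$\sum_{l=1}^k\frac{\ell(l+1)-\ell(l)}l=\frac{\ell(k+1)}k+\sum_{l=1}^{k-1}\frac{\ell(l+1)}{l(l+1)}\le2p\sum_{l=1}^k\frac1l.$$

Hence $\int_1^{k+1}\xi(\ell'+p)\le\sum_{l\le k}1/l$, and $\Psi(\tau)\le eck$.

For $k\ge2$ we have $\Sigma_\tau\succeq A_{k-1}$. By (8) and the hypothesis on $D$,

$$\sup_u\gamma_\tau(u)\le(\det A_{k-1})^{-1/2}\le C\eta_k^2k^{-2}.$$

The final bound also holds for $k=1$ after enlarging $C$. Therefore

$$\bar\Gamma_\tau:=\sup_u\Gamma_\tau(u)\le\Psi(\tau)\sup_u\gamma_\tau(u)\le Cc\,\eta_k^2/k. \tag{21}$$

By (7) and (21), we can choose $c$ so small that, for all $\tau$ and $j$,

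$$2p\tau^2|a_{kj}|^2(1+\|h_{kj}\|^2)\bar\Gamma_\tau\le\xi_k. \tag{22}$$

*Step 2: one term.* Fix $\tau$, $j$ and the parameter. Write $a=a_{kj}$, $h=h_{kj}$, $\xi=\xi_k$ and $\Gamma=\Gamma_\tau(U)$. Put

$$y=-a'\Sigma_\tau^{-1}U,\qquad\alpha=a'\Sigma_\tau^{-1}a,\qquad x=\langle h,\nu(f)\rangle,\qquad\rho=x-a'b(f).$$

Then $|\rho|\le\xi$ by (7). The first and second derivatives of $\Gamma_\tau$ along $a$, evaluated at $U$, are $\Gamma y$ and $\Gamma(y^2-\alpha)$.

Recall that $U-\beta=U-\mu+b(f)$. Stein's identity (Stein 1981) and the independence of $U$ and $V$ give

$$\mathrm E\,g_{\tau j}'(U-\mu)=\mathrm E\,\Gamma(y^2-\alpha-xy),\qquad \mathrm E\,g_{\tau j}'b(f)=(x-\rho)\,\mathrm E\,\Gamma(y-x).$$

The terms in $xy$ cancel when these are added, so

$$\mathrm E\,g_{\tau j}'(U-\beta)=\mathrm E\,\Gamma(y^2-\alpha-\rho y-x^2+\rho x). \tag{23}$$

By (22),

$$p\tau^2\,\mathrm E|g_{\tau j}|^2=p\tau^2|a|^2\,\mathrm E\,\Gamma^2\{(y-x)^2+\|h\|^2\}\le\xi\,\mathrm E\,\Gamma(y^2+x^2+1). \tag{24}$$

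Now use $2|\rho y|\le\xi y^2+\xi$ and $2|\rho x|\le x^2+\xi$. The total coefficient of $x^2$ is then $\xi-1\le0$, and we obtain

$$p\tau^2\,\mathrm E|g_{\tau j}|^2+2\,\mathrm E\,g_{\tau j}'(U-\beta)\le\mathrm E\,\Gamma\{2(1+\xi)(y^2-\alpha)+2\xi\alpha+3\xi\}. \tag{25}$$

*Step 3: summation.* Since $d\Sigma_\tau/d\tau=\sum_ja_{kj}a_{kj}'$, we have

$$\sum_j\gamma_\tau(U)(y_j^2-\alpha_j)=2\,\partial_\tau\gamma_\tau(U),\qquad\sum_j\alpha_j=\ell'(\tau)\ge0.$$

Also $\Psi'=\xi(\ell'+p)\Psi$. The sum over $j$ of the right side of (25) is therefore at most

$$\mathrm E\{4\Psi\,\partial_\tau\gamma_\tau(U)+\xi(2\ell'+3p)\Psi\gamma_\tau(U)\}\le4\,\mathrm E\,\partial_\tau\{\Psi\gamma_\tau(U)\}.$$

Let $g_T=\int_1^T\sum_jg_{\tau j}\,d\tau$. Since $\int_1^\infty\tau^{-2}d\tau=1$, the Cauchy–Schwarz inequality gives

$$|g_T|^2\le p\int_1^T\tau^2\sum_j|g_{\tau j}|^2d\tau.$$

Integrating over $\tau$, we conclude that

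$$\mathrm E|U+g_T-\beta|^2-\mathrm E|U-\beta|^2\le4\Psi(T)\,\mathrm E\gamma_T(U)-4c\,\mathrm E\gamma_1(U). \tag{26}$$

*Step 4: passage to the limit.* We have $y^2\le\alpha\,U'\Sigma_\tau^{-1}U$ and $ve^{-v/2}\le1$ for $v\ge0$. Hence $\Gamma y^2\le\alpha\bar\Gamma_\tau$. Also $x^2\le M^2\eta_k^{-2}\|\nu(f)\|^2$ by (7). So (21), (24) and $\ell(k+1)\le2pk$ give

$$\int_k^{k+1}\tau^2\sum_j\mathrm E|g_{\tau j}|^2d\tau\le Cc\,\{1+\|\nu(f)\|^2\}\,k^{-2}.$$

These bounds are summable. By the Cauchy–Schwarz inequality, $g_T$ converges almost surely and in mean square at every parameter value.

The first term on the right of (26) tends to zero by (21). This proves the risk inequality, and Lemma 1 gives the statement for general $W$. □

*Proof (Proposition 1)* Such an estimator equals $U-KV$ for a nonzero bounded linear map $K$. By independence, its risk is $p+\mathrm E|KV-b(f)|^2$. The Gaussian vector $KV$ lies outside the compact convex set $\overline{b(\mathcal F)}$ with positive probability. Replacing $KV$ by its projection onto that set strictly reduces the risk. □

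*Proof (Proposition 2)* Take $\lambda=\varepsilon^2/L^2$ and $Q=X'(I-S_\lambda)X$. The variational formula for $Q$ gives

$$\{v:v'Qv<\varepsilon^2\}\subset\bar B(\varepsilon)\subset\{v:v'Qv\le2\varepsilon^2\}.$$

Thus $\bar w_j(\varepsilon)\asymp\varepsilon\Lambda_j(\lambda)^{-1/2}\asymp\varepsilon^{1-c_j}$. Apply Lemma 4 and Theorem 3. □

*Proof (Proposition 3)* Since $\mathcal F+\mathcal S=\mathcal F$, projecting the covariates onto $\mathcal S^\perp$ does not change $\bar B(\varepsilon)$. Normalization changes the orders of its widths by constants only. We may therefore work with the original $x_j$.

Define $\Delta$ by $\Delta^{d+1/2-1/q}=\varepsilon$, so that $\varepsilon\Delta^{-m_j-1/2}=\varepsilon^{r_j}$. Take $\varepsilon$ small.

Suppose that $\|Xv-f\|\le\varepsilon$ with $f\in\mathcal F$, and consider the interval $[z_j-\Delta,z_j+\Delta]$. On it, the other covariates and all elements of $\mathcal S$ are polynomials of bounded degree. By Taylor's formula and Hölder's inequality, $f$ is within $C\Delta^{d+1/2-1/q}=C\varepsilon$ of such a polynomial in $L^2$ of the interval. By scaling, the distance from $x_j$ to these polynomials is a positive constant times $\Delta^{m_j+1/2}$. Hence $|v_j|\le C\varepsilon^{r_j}$.

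Conversely, let $\chi$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put

$$f(t)=c_0\varepsilon^{r_j}x_j(t)\,\chi\{(t-z_j)/\Delta\}.$$

Since $m_j<d$, the derivative $f^{(d)}$ vanishes outside $[z_j,z_j+\Delta]$, and

$$\|f^{(d)}\|_{L^q}\le Cc_0\varepsilon^{r_j}\Delta^{m_j-d+1/q}=Cc_0,\qquad\|c_0\varepsilon^{r_j}x_j-f\|\le Cc_0\varepsilon.$$

For small $c_0>0$, the set $\bar B(\varepsilon)$ therefore contains $c_0\varepsilon^{r_j}$ times the $j$th coordinate vector.

By convexity and symmetry, $\bar B(\varepsilon)$ lies between two constant multiples of the box with half-sides $\varepsilon^{r_j}$. All $r_j<1$, so Lemma 4 gives the exponents. The final statement follows from Theorem 3 and the identity $2+2/r=4+(2m+1)/(d-m-1/q)$. □
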